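# Multi-Objective Learning for Diffusion Models: A Short Proof of the Semi-Supervised Bound via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

One diffusion model can be trained for several tasks by fitting a small specialist to each task and then training a large generalist on the specialists' samples. Cheng et al. (2026) showed that the number of paired examples this needs is governed by the specialist classes alone. Their proof passes through a fast rate for score estimation, obtained by chaining and local Rademacher complexities. We give a short proof of the same theorem that needs no fast rate. The excess denoising loss is a conditional expectation of a log-likelihood ratio, so Markov's inequality bounds the total variation error of a specialist directly. The second stage then follows from a coupling and Hoeffding's inequality. We obtain the stated rate and prefactor, simultaneously for all scalarizations.

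## 1 Introduction

Conditional diffusion models are often asked to serve several data distributions at once. A network large enough to balance them needs many training pairs $(x,y)$. Pairs are expensive, although the conditions $y$ alone may be cheap. Cheng et al. (2026) analyze a two-stage remedy, in which small specialists are fitted to the pairs and then generate training data for a large generalist. Their main theorem (Thm. 3.2, formally Thm. B.6) bounds the excess risk of the generalist. In that bound, the complexity of the large class is divided by the number of unpaired conditions.

Most of their proof goes into showing that each specialist samples accurately. They first bound its score error at the fast rate $1/n$, using a variance estimate, chaining and a fixed-point theorem for local Rademacher complexities. They then take a square root to reach total variation. This suggests a question:

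*Can the accuracy of a specialist's samples be read directly from its training loss, with no fast rate for the score?*

It can, because the denoising loss satisfies the same exponential inequality as a negative log-likelihood. Our contributions are as follows.

- In Section 3.1 we state this inequality. With a union bound, it controls the total variation error of each specialist, and the size of the loss does not appear as a factor.
- In Section 3.2 we recover the main theorem of Cheng et al. (2026). The only concentration inequalities used are those of Markov and Hoeffding.

Appendix A contains complete proofs and uses no lemma of the source paper. From stochastic calculus it takes time reversal and Girsanov's formula, both of which the original proof also uses.

## 2 Preliminaries and Problem Setup

**Notations.** Data $x$ lie in $\mathbb R^d$ and conditions $y$ lie in $[0,1]^{d_y}$. We write $\mathbb P^Y$ for the $y$-marginal of a law $\mathbb P$, and $\mu g=\int g\,\mathrm d\mu$. The norm $\|\cdot\|$ is Euclidean, $|u|$ is taken coordinatewise, and $B_r=[-r,r]^d$. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Score functions are Borel, and empirical minimizers are assumed to exist and be measurable.

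### 2.1 Conditional Diffusion Models

The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$. Given $X_0=x$, the variable $X_t$ is distributed as
$$x_t=\alpha_tx+\sigma_t\epsilon,\qquad \alpha_t=e^{-t},\quad \sigma_t^2=1-e^{-2t},\quad \epsilon\sim\mathcal N(0,I).$$
Call its density $\phi_t(\cdot|x)$. For $(x,y)\sim\mathbb P$, let $\mathbb P_t$ be the law of $(x_t,y)$, with conditional density $p_t(\cdot|y)$. Differentiating under the integral gives Tweedie's formula for the true score:
$$s^*(x_t,y,t):=\nabla\log p_t(x_t|y)=-\mathbb E[\epsilon\mid x_t,y]/\sigma_t. \tag{2.1}$$

Fix $0<T_0<T$ and put $\tau=T-T_0$. With $t$ uniform on $[T_0,T]$, the denoising loss of a score $s$ is
$$\ell_s(x,y)=\mathbb E_{t,\epsilon}\|s(x_t,y,t)-\nabla\log\phi_t(x_t|x)\|^2=\mathbb E_{t,\epsilon}\|s(x_t,y,t)+\epsilon/\sigma_t\|^2 .$$
By (2.1), the population error is (Vincent, 2011)
$$L_{\mathbb P}(s):=\mathbb E\|(s-s^*)(x_t,y,t)\|^2=\mathbb P(\ell_s-\ell_{s^*}).$$
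The sampler with score $s$ solves
$$\mathrm dY_r=\big(Y_r+2s(Y_r,y,T-r)\big)\,\mathrm dr+\sqrt2\,\mathrm dW_r,\qquad 0\le r\le\tau. \tag{2.2}$$
We write $\mathbb P_s(\cdot|y)$ for the law of $Y_\tau$ when $Y_0\sim\mathcal N(0,I)$.

### 2.2 Multi-Objective Learning

There are $K$ target laws $\mathbb P_1,\dots,\mathbb P_K$, with true scores $s_k^*$. A *scalarization* is a map $\mathcal S:\mathbb R^K\to\mathbb R$ such that
$$|\mathcal S(u)-\mathcal S(v)|\le\mathcal S(|u-v|),\qquad \mathcal S(\lambda u)=\lambda\mathcal S(u)\quad(\lambda\ge0). \tag{2.3}$$
The aim is to minimize $\mathcal E_{\mathcal S}(f)=\mathcal S(L_{\mathbb P_1}(f),\dots,L_{\mathbb P_K}(f))$ over a generalist class $\mathcal F$.

### 2.3 Two-Stage Semi-supervised Training

Task $k$ has a specialist class $\mathcal H_k\subset\mathcal F$. Its data are $n$ i.i.d. pairs $(x_i^k,y_i^k)\sim\mathbb P_k$ and, independently, $N\ge n$ i.i.d. conditions $\widetilde y_i^k\sim\mathbb P_k^Y$. The first stage computes
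$$\widehat h_k\in\arg\min_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n\ell_h(x_i^k,y_i^k).$$
The second stage draws each $\widetilde x_i^k$ independently from $\mathbb P_{\widehat h_k}(\cdot|\widetilde y_i^k)$ conditioned on $B_R$, as in the formal theorem of Cheng et al. (2026). It returns
$$\widehat f_{\mathcal S}\in\arg\min_{f\in\mathcal F}\mathcal S\big(\widetilde L_1(f),\dots,\widetilde L_K(f)\big),\qquad \widetilde L_k(f)=\frac1N\sum_{i=1}^N(\ell_f-\ell_{\widehat h_k})(\widetilde x_i^k,\widetilde y_i^k).$$

## 3 Main Results

We keep the assumptions of the source paper, except that we do not need its $\mathcal C^2$ condition on the densities.

**Assumption 3.1 (Sub-gaussian tail).** For all $k$, $p_k(x|y)\le C_1\exp(-C_2\|x\|^2)$.

**Assumption 3.2 (Linear growth).** There are $M_0,M_1\ge1$ such that $\|f(x,y,t)\|\le M_0+M_1\|x\|$ for all $f\in\mathcal F$.

**Assumption 3.3 (Realizability).** For all $k$, $s_k^*\in\mathcal H_k$.

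Assumption 3.1 is used only to fix a number $\kappa=\kappa(C_1,C_2,d)\ge2$ such that $\mathbb E\,e^{\xi^2/\kappa^2}\le2$ for every coordinate $\xi$ of $x$, under every $\mathbb P_k$. It plays the role of the coordinate tail constant $C_2'$ in the original proof.

Let $\Omega_R=B_R\times[0,1]^{d_y}\times[T_0,T]$ and $\|f\|_{\Omega_R}=\sup_{\Omega_R}\|f\|$. The covering number $\mathcal N(\mathcal G,\rho)$ is the least size of a subset of $\mathcal G$ that is a $\rho$-net of $\mathcal G$ for $\|\cdot\|_{\Omega_R}$.

### 3.1 Specialists as Likelihood Maximizers

Fix one task and drop its index. Let $\mathbb Q_h$ be the law of $(Y_\tau,y)$ when $y\sim\mathbb P^Y$ and (2.2) is run with score $h$ from $Y_0\sim\mathbb P_T(\cdot|y)$.

**Lemma 3.1 (Informal version of Lemma A.3).** For every $h\in\mathcal H$,
$$\mathbb P\exp\Big(-\frac\tau2(\ell_h-\ell_{s^*})\Big)\le1-\frac12\mathrm{TV}(\mathbb Q_h,\mathbb P_{T_0})^2 .$$

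So if the sampler of a fixed $h$ has error $\theta$, then $h$ beats $s^*$ on $n$ pairs with probability at most $e^{-n\theta^2/2}$. A union bound over a net gives the next lemma.

**Lemma 3.2 (Informal version of Lemma A.4).** With high probability, the law $\widetilde{\mathbb P}$ of a pseudo-pair $(\widetilde x,\widetilde y)$ satisfies
$$\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_{T_0})\lesssim\sqrt{\frac{\log\mathcal N(\mathcal H,n^{-2})+\log(K/\delta)}{n}} .$$

### 3.2 MOL for Conditional Diffusion Models

By Lemma 3.2, the pseudo-sample can be viewed as a sample from $\mathbb P_{T_0}$ in which a small fraction of the points has been replaced. Replacing them changes the empirical loss only slightly, for all $f\in\mathcal F$ at once.

The source theorem is asserted for a suitable configuration of $T$ and $T_0$. We may take $T_0=n^{-2}$ and $\tau=\log n$. More generally, fix a constant $A\ge2$ and take any times with
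$$\log n\le\tau\le\sqrt n,\qquad e^{-A\tau}\le T_0\le n^{-2}. \tag{3.1}$$
Constants denoted by $C$ or hidden in $\lesssim$ depend only on $\kappa$ and $A$.

**Theorem 3.3 (Cheng et al., 2026, Thm. B.6).** Suppose that Assumptions 3.1–3.3 and (3.1) hold, that $\delta\in(0,1)$ with $K/\delta\ge2$, and that $N\ge n\ge\max\{3,d,M_0,\sqrt{M_1}\}$. Put
$$\Lambda=\log(NK/\delta),\qquad R=10\kappa\sqrt\Lambda,\qquad M=M_0^2+dM_1^2\Lambda .$$
Then, with probability at least $1-\delta$, every scalarization $\mathcal S$ satisfies
$$\mathcal E_{\mathcal S}(\widehat f_{\mathcal S})-\inf_{f\in\mathcal F}\mathcal E_{\mathcal S}(f)\le\mathcal S(\varepsilon_1,\dots,\varepsilon_K),$$
where
$$\varepsilon_k=CM\left(\sqrt{\frac{\log\mathcal N(\mathcal H_k,n^{-2})+\log(K/\delta)}{n}}+\sqrt{\frac{\log\mathcal N(\mathcal F,N^{-1})}{N}}\right).$$

The estimator, the prefactor $M$, the two covering scales and the order of $R$ are those of the source. Our lower bound on $n$ follows from its condition $n\gtrsim dM_1^{1/2}\log(dM_1M_0K/\delta)+M_0$. The convention $K/\delta\ge2$ only keeps $\log(K/\delta)$ away from zero.

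**Remark 1 (What is removed).** The original proof uses:

- a variance-to-mean bound for the excess loss;
- a peeling and sub-root fixed-point argument, built on the concentration inequalities of Bousquet (2002);
- a global Rademacher bound and two applications of Dudley's integral;
- an early-stopping estimate of Fu et al. (2024).

None of these is needed here. The score error of a specialist is required only at the slow rate $n^{-1/2}$, and it comes from the same Hoeffding bound that handles the generalist.

**Remark 2 (The prefactor).** Passing through the score error also has a quantitative cost. Lemma B.5 of the source carries a factor $M_n=M_0^2+dM_1^2\log(nK/\delta)$, and Girsanov's formula involves $\tau L_{\mathbb P}$ rather than $L_{\mathbb P}$. As we read that proof, multiplying out its estimates gives $M\sqrt{\tau M_n}$ in front of the first square root. Lemma 3.2 contains neither factor, so we reach the stated prefactor $M$.

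## 4 Related Works

Wegel et al. (2025) analyzed pseudo-labeling for multi-objective prediction with Bregman losses, for scalarizations satisfying (2.3). Cheng et al. (2026) is the closest work, and the setting, algorithm and theorem are theirs. We follow both papers in reducing the theorem to a uniform bound for each task.

Statistical analyses of diffusion models usually bound the score error first (Oko et al., 2023; Fu et al., 2024; Yakovlev and Puchkin, 2025). That bound is converted to total variation through Girsanov's formula and Pinsker's inequality (Chen et al., 2023). A Bernstein-type argument on a net, as in Oko et al. (2023), could replace the local Rademacher complexities of the source. It would still require the variance bound, and it would still lose the factor described in Remark 2.

The link between denoising and likelihood is known. Song et al. (2021, Thm. 3) and Huang et al. (2021) interpret the denoising loss as a variational bound on the log-likelihood. Chewi et al. (2025) use a likelihood identity to prove asymptotic efficiency in parametric families. Our identity (A.3) is a path-space form of this link.

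Applying Markov's inequality to the square root of a likelihood ratio is the classical route to Hellinger rates for maximum likelihood (Wong and Shen, 1995; Zhang, 2006). Pati et al. (2018) prove related risk bounds for variational methods with latent variables. Our contribution is to combine these ideas for an arbitrary class of scores with early stopping, and so to remove the fast rate from the proof of Theorem 3.3.

## 5 Conclusion and Discussion

The semi-supervised bound for general scalarizations follows from one likelihood inequality, one uniform Hoeffding bound and a coupling. The likelihood inequality relies on the uniform time weighting of the loss, and its application relies on realizability. Both are part of the original setting. We have not revisited the further results of Cheng et al. (2026) on linear scalarizations and diffusion policies.

## A Proofs

The hypotheses of Theorem 3.3 are in force throughout. We fix a task and omit $k$ until the last step. Write
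$$\ell_*=\ell_{s^*},\qquad \beta=\delta/(8K),\qquad \iota=\log(1/\beta),$$
so that $2\le\iota\le4\log(K/\delta)$. Let $\widehat{\mathbb P}$ be the empirical law of the $n$ training pairs.

### A.1 Preliminaries

We use two classical facts about (2.2), with $y$ held fixed.

**Girsanov's formula** (Karatzas and Shreve, 1991, §§3.5 and 5.3). Let $s,s'$ be Borel scores of at most linear growth in $x$, uniformly in $t\in[T_0,T]$. For each initial law $\nu$, equation (2.2) has a weak solution with a unique path law $\Pi(\nu,s)$. The laws $\Pi(\nu,s)$ and $\Pi(\nu,s')$ are equivalent. If $\nu$ has a finite second moment, then
$$\mathrm{KL}\big(\Pi(\nu,s)\,\|\,\Pi(\nu',s')\big)=\mathrm{KL}(\nu\|\nu')+\mathbb E_{\Pi(\nu,s)}\int_0^\tau\|(s-s')(Y_r,y,T-r)\|^2\,\mathrm dr .$$
In particular, equivalence with the driftless case gives $\mathbb P_s(B_R|y)>0$, so the pseudo-samples are well defined.

**Time reversal** (Anderson, 1982; Haussmann and Pardoux, 1986). Start the forward process from a law with a finite second moment, possibly a point mass, and let $\pi_t$ be the density of $X_t$. Then $(X_{T-r})_{0\le r\le\tau}$ is a weak solution of (2.2) with score $\nabla\log\pi_t$ and initial density $\pi_T$.

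Next we record some numerical bounds. Since $(x_t)_j^2\le x_j^2+\epsilon_j^2$, each coordinate $\xi$ of $x$, of $\epsilon$ and of $x_{T_0}$ satisfies $\mathbb E e^{\xi^2/\kappa^2}\le3$. Each of these three vectors therefore has fourth moment $O(d^2)$, and leaves $B_{R/2}$ with probability at most
$$q:=3de^{-25\Lambda}\le e^{-23\Lambda}.$$
The lower bound on $n$ gives $M\le n^2+n^5\Lambda\le2e^{6\Lambda}$. With $G(x)=M_0+M_1(\|x\|+\sqrt d)$, it follows that
$$Nq\le\beta,\qquad \sqrt M\,q^{1/4}\le N^{-2},\qquad \sup_{B_R}G^2\lesssim M,\qquad \mathbb PG^4+\mathbb P_{T_0}G^4\lesssim M^2. \tag{A.1}$$
Also, by (3.1) and $\sigma_{T_0}^2\ge T_0$,
$$w:=\mathbb E_t\,\sigma_t^{-2}=1+\tau^{-1}\log(\sigma_T/\sigma_{T_0})\le1+A/2. \tag{A.2}$$

**Lemma A.1 (Elementary bounds on the loss).** For all $f,g\in\mathcal F$:

(a) $0\le\ell_f(x,y)\lesssim G(x)^2$.

(b) If $x\in B_{R/2}$, then $\big|\sqrt{\ell_f(x,y)}-\sqrt{\ell_g(x,y)}\big|\lesssim\|f-g\|_{\Omega_R}+N^{-2}$.

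(c) $|\mathbb P_{T_0}\ell_f-\mathbb P\ell_f|\lesssim M/\sqrt n$.

(d) With probability at least $1-\beta$, $\widehat{\mathbb P}\ell_*\le16w(d+\iota)$.

*Proof.* (a) For fixed $x,y,t$, both $\|f(x_t,y,t)\|$ and $\|\epsilon\|$ have $L^4(\epsilon)$-norm at most $CG(x)$. Now use (A.2).

(b) The quantity $\sqrt{\ell_f}$ is the $L^2(t,\epsilon)$-norm of $f(x_t,y,t)+\epsilon/\sigma_t$. So the left side is at most the $L^2(t,\epsilon)$-norm of $(f-g)(x_t,y,t)$. If $\epsilon\in B_{R/2}$, then $x_t\in B_R$. The remaining event contributes at most $CG(x)q^{1/4}\lesssim N^{-2}$, by Hölder's inequality and (A.1).

(c) Write $\ell_f=dw+\mathbb E_{t,\epsilon}[\|f\|^2+2\langle f,\epsilon\rangle/\sigma_t]$ as an integral against $\phi_t(z|x)\,\mathrm dz$, with $f=f(z,y,t)$ and $\epsilon=(z-\alpha_tx)/\sigma_t$. In this form $f$ does not depend on $x$. Differentiating in $x$ along a unit vector $v$ gives
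$$\partial_v\ell_f=\mathbb E_{t,\epsilon}\Big[\frac{\alpha_t\langle v,\epsilon\rangle}{\sigma_t}\Big(\|f\|^2+\frac{2\langle f,\epsilon\rangle}{\sigma_t}\Big)-\frac{2\alpha_t\langle v,f\rangle}{\sigma_t^2}\Big].$$
The $L^4$ bounds from (a) and (A.2) yield $\|\nabla_x\ell_f\|\lesssim G(x)^2$. Since $G^2$ is convex, the mean value theorem, Cauchy–Schwarz and (A.1) give
$$|\mathbb P_{T_0}\ell_f-\mathbb P\ell_f|\lesssim\mathbb E\big[(G(x)^2+G(x_{T_0})^2)\,\|x_{T_0}-x\|\big]\lesssim M\sqrt{dT_0}\le M/\sqrt n .$$

(d) Put $\bar\epsilon_t=\mathbb E[\epsilon\mid x_t,y]$. By (2.1), $\ell_*/w$ is an average of $\|\epsilon-\bar\epsilon_t\|^2$ over $\epsilon$ and $t$, where $t$ has density proportional to $\sigma_t^{-2}$. The function $\psi(v)=e^{\|v\|^2/4}$ is convex and even, so for each $t$,
$$\mathbb E\,e^{\|\epsilon-\bar\epsilon_t\|^2/16}\le\tfrac12\mathbb E\psi(\epsilon)+\tfrac12\mathbb E\psi(\bar\epsilon_t)\le\mathbb E\psi(\epsilon)=2^{d/2}.$$
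Jensen's inequality gives $\mathbb E\exp(\widehat{\mathbb P}\ell_*/(16w))\le2^{d/2}$, and Markov's inequality finishes the proof. ∎

**Lemma A.2 (Hoeffding on a net).** Let $\mu\in\{\mathbb P,\mathbb P_{T_0}\}$, and let $\widehat\mu$ be the empirical law of $m\le N$ independent draws from $\mu$. Let $\mathcal G\subset\mathcal F$ and $\rho\le1/m$. With probability at least $1-2\beta$,
$$\sup_{f\in\mathcal G}|\widehat\mu\ell_f-\mu\ell_f|\lesssim M\sqrt{\frac{\log\mathcal N(\mathcal G,\rho)+\iota}{m}},$$
and every draw has $x\in B_{R/2}$.

*Proof.* The last assertion fails with probability at most $mq\le\beta$. Put $\bar\ell_f=\ell_f\mathbf 1\{x\in B_{R/2}\}$, which takes values in $[0,CM]$. Hoeffding's inequality and a union bound give the displayed estimate for $\bar\ell_g$, for all $g$ in a minimal $\rho$-net, with probability at least $1-\beta$.

By Lemma A.1(a,b), moving from $f$ to its net point changes $\bar\ell_f$ uniformly by at most $C\sqrt M(\rho+N^{-2})\lesssim M/m$. Finally, $\widehat\mu\ell_f=\widehat\mu\bar\ell_f$ when all draws lie in $B_{R/2}$, and $0\le\mu(\ell_f-\bar\ell_f)\lesssim M\sqrt q\le N^{-4}$ by Cauchy–Schwarz and (A.1). ∎

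### A.2 Proofs for Section 3.1

**Lemma A.3 (Likelihood inequality).** Every $h\in\mathcal H$ satisfies
$$\mathbb P\,e^{-\tau(\ell_h-\ell_*)/2}\le1-\tfrac12\mathrm{TV}(\mathbb Q_h,\mathbb P_{T_0})^2 .$$

*Proof.* Fix $y$. Let $\Pi_h=\Pi(\mathbb P_T(\cdot|y),h)$ and $\Pi_*=\Pi_{s^*}$. Let $\Pi^x$ be the law of $(X_{T-r})_{0\le r\le\tau}$ given $X_0=x$.

Time reversal from $\mathbb P(\cdot|y)$ shows that $\Pi_*=\int\Pi^x\,\mathbb P(\mathrm dx|y)$. Time reversal from the point $x$ shows that $\Pi^x$ is the path law of (2.2) with score $\nabla\log\phi_t(\cdot|x)$. Girsanov's formula therefore reads
$$\mathrm{KL}(\Pi^x\|\Pi_h)=\mathrm{KL}\big(\phi_T(\cdot|x)\,\|\,p_T(\cdot|y)\big)+\tau\,\ell_h(x,y). \tag{A.3}$$
The first term on the right does not depend on $h$. It is finite, because the gradient $s^*$ of $\log p_T(\cdot|y)$ has linear growth.

Let $Z=\mathrm d\Pi_h/\mathrm d\Pi_*$. Subtracting (A.3) from the same identity for $s^*$ gives
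$$-\tau(\ell_h-\ell_*)(x,y)=\mathbb E_{\Pi^x}\log Z .$$
By Jensen's inequality,
$$\int e^{-\tau(\ell_h-\ell_*)/2}\,\mathbb P(\mathrm dx|y)\le\int\mathbb E_{\Pi^x}\sqrt Z\;\mathbb P(\mathrm dx|y)=\mathbb E_{\Pi_*}\sqrt Z=:\gamma .$$
Cauchy–Schwarz applied to $|1-Z|=|1-\sqrt Z|\,(1+\sqrt Z)$ gives $\mathrm{TV}(\Pi_h,\Pi_*)^2\le1-\gamma^2\le2(1-\gamma)$. Passing from a path to its endpoint cannot increase total variation, so
$$\gamma\le1-\tfrac12\mathrm{TV}\big(\mathbb Q_h(\cdot|y),\mathbb P_{T_0}(\cdot|y)\big)^2 .$$
Now average over $y$ and apply Jensen's inequality to the square. The average of the conditional distances is $\mathrm{TV}(\mathbb Q_h,\mathbb P_{T_0})$, because both laws have $y$-marginal $\mathbb P^Y$. ∎

**Lemma A.4 (Accuracy of the pseudo-pairs).** Let $\widetilde{\mathbb P}$ be the law of $(\widetilde x_i,\widetilde y_i)$ given the first-stage data. With probability at least $1-3\beta$,
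$$\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_{T_0})\lesssim a:=\sqrt{\frac{\log\mathcal N(\mathcal H,n^{-2})+\iota}{n}} .$$

*Proof.* Let $\theta>0$ be a deterministic number, chosen in Step 2. Call $h\in\mathcal H$ *bad* if $\mathrm{TV}(\mathbb Q_h,\mathbb P_{T_0})>\theta$. Cover $\mathcal H$ by $\mathcal N(\mathcal H,n^{-2})$ balls of radius $n^{-2}$. From each ball that contains a bad function, pick one bad representative. These choices do not depend on the data.

**Step 1. If $\widehat h$ is bad, some representative has small training loss.** With probability at least $1-2\beta$, all $x_i$ lie in $B_{R/2}$ and Lemma A.1(d) holds. Suppose that this happens and that $\widehat h$ is bad. Some representative $h$ is then within $2n^{-2}$ of $\widehat h$. Lemma A.1(b), Minkowski's inequality and $s^*\in\mathcal H$ give
$$(\widehat{\mathbb P}\ell_h)^{1/2}\le(\widehat{\mathbb P}\ell_{\widehat h})^{1/2}+Cn^{-2}\le(\widehat{\mathbb P}\ell_*)^{1/2}+Cn^{-2}.$$
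Squaring yields $\widehat{\mathbb P}(\ell_h-\ell_*)\lesssim n^{-2}\sqrt{d+\iota}$. Since $\tau\le\sqrt n$ and $d\le n$, we obtain
$$n\tau\,\widehat{\mathbb P}(\ell_h-\ell_*)\le C_*\iota, \tag{A.4}$$
where $C_*$ depends only on $\kappa$ and $A$.

**Step 2. This is unlikely.** By Markov's inequality, independence and Lemma A.3, a fixed bad $h$ satisfies (A.4) with probability at most
$$e^{C_*\iota/2}\big(\mathbb P\,e^{-\tau(\ell_h-\ell_*)/2}\big)^n\le e^{C_*\iota/2-n\theta^2/2}.$$
Choose $\theta$ so that $n\theta^2=2\log\mathcal N(\mathcal H,n^{-2})+(C_*+2)\iota$. The probability that any representative satisfies (A.4) is then at most $\beta$. Hence, with probability at least $1-3\beta$,
$$\mathrm{TV}(\mathbb Q_{\widehat h},\mathbb P_{T_0})\le\theta\lesssim a .$$

**Step 3. Gaussian initialization and truncation.** Regard $\mathbb P_{\widehat h}$ as a joint law with $y\sim\mathbb P^Y$. It differs from $\mathbb Q_{\widehat h}$ only through the initial law of the sampler. The forward process preserves $\mathcal N(0,I)$, so convexity of total variation gives
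$$\mathrm{TV}(\mathbb P_{\widehat h},\mathbb Q_{\widehat h})\le\mathbb E\,\mathrm{TV}\big(\phi_T(\cdot|\epsilon),\phi_T(\cdot|x)\big)\le\frac{\alpha_T}{\sigma_T}\,\mathbb E\|\epsilon-x\|\lesssim\frac{\sqrt d}{n}\le a .$$
Thus $\mathrm{TV}(\mathbb P_{\widehat h},\mathbb P_{T_0})\lesssim a$. Conditioning a law on a set moves it, in total variation, by the mass of the complement. Applying this for each $y$,
$$\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_{\widehat h})=\mathbb P_{\widehat h}(x\notin B_R)\le q+\mathrm{TV}(\mathbb P_{\widehat h},\mathbb P_{T_0})\lesssim a .$$
The triangle inequality completes the proof. ∎

### A.3 Proof for Section 3.2

*Proof of Theorem 3.3.* Let $a$ be as in Lemma A.4, and put $b=\sqrt{\log\mathcal N(\mathcal F,N^{-1})/N}$. Note that $\sqrt{\iota/N}\le a$ and $n^{-1/2}\le a$.

**Step 1. Coupling.** Condition on first-stage data for which the bound of Lemma A.4 holds. On an enlarged probability space, couple each pseudo-pair maximally with a draw from $\mathbb P_{T_0}$, independently over $i$. Each couple disagrees with probability $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_{T_0})\lesssim a$. By Hoeffding's inequality, with probability at least $1-\beta$ the fraction that disagree is at most $Ca+\sqrt{\iota/N}\lesssim a$.

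Let $\widetilde\mu$ and $\widehat\mu$ be the empirical laws of the pseudo-pairs and of the new draws. Apply Lemma A.2 to the new draws, with $\mathcal G=\mathcal F$ and $\rho=1/N$. On its event both samples have all their $x$-values in $B_R$, where $0\le\ell_f\lesssim M$. Together with Lemma A.1(c), this gives, for all $f\in\mathcal F$,
$$|(\widetilde\mu-\mathbb P)\ell_f|\le|(\widetilde\mu-\widehat\mu)\ell_f|+|(\widehat\mu-\mathbb P_{T_0})\ell_f|+|(\mathbb P_{T_0}-\mathbb P)\ell_f|\lesssim M(a+b). \tag{A.5}$$

**Step 2. Centering.** Apply Lemma A.2 to the training pairs, with $\mathcal G=\mathcal H$ and $\rho=n^{-2}$. Since $\widehat{\mathbb P}\ell_{\widehat h}\le\widehat{\mathbb P}\ell_*$,
$$0\le L_{\mathbb P}(\widehat h)\le2\sup_{h\in\mathcal H}|(\widehat{\mathbb P}-\mathbb P)\ell_h|\lesssim Ma .$$
Moreover, $\widehat h\in\mathcal F$ and
$$\widetilde L(f)-L_{\mathbb P}(f)=(\widetilde\mu-\mathbb P)\ell_f-(\widetilde\mu-\mathbb P)\ell_{\widehat h}-L_{\mathbb P}(\widehat h).$$
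By (A.5), this is at most $CM(a+b)$ in absolute value, for all $f\in\mathcal F$.

The failure probabilities for one task add up to $3\beta+\beta+2\beta+2\beta=\delta/K$. So, for a large enough constant in $\varepsilon_k$, with probability at least $1-\delta$,
$$|\widetilde L_k(f)-L_{\mathbb P_k}(f)|\le\varepsilon_k/2\qquad\text{for all }k\text{ and all }f\in\mathcal F. \tag{A.6}$$

**Step 3. Scalarization.** Write $\varepsilon=(\varepsilon_k)_k$ and $\widetilde L=(\widetilde L_k)_k$. Suppose that $|u-v|\le\varepsilon/2$ coordinatewise. Then $u-v$ is a convex combination $\sum_j\lambda_je_j$ of the vertices of the box $\prod_k[-\varepsilon_k/2,\varepsilon_k/2]$, and each vertex has $|e_j|=\varepsilon/2$. Adding these terms to $v$ one at a time and using (2.3), we get
$$|\mathcal S(u)-\mathcal S(v)|\le\sum_j\mathcal S(\lambda_j\varepsilon/2)=\mathcal S(\varepsilon)/2 .$$
Hence, on the event (A.6), every scalarization $\mathcal S$ and every $f\in\mathcal F$ satisfy
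$$\mathcal E_{\mathcal S}(\widehat f_{\mathcal S})\le\mathcal S(\widetilde L(\widehat f_{\mathcal S}))+\tfrac12\mathcal S(\varepsilon)\le\mathcal S(\widetilde L(f))+\tfrac12\mathcal S(\varepsilon)\le\mathcal E_{\mathcal S}(f)+\mathcal S(\varepsilon).$$
Taking the infimum over $f$ proves the theorem. ∎
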